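# Suboptimal Performance Is Predictable: Sharp Bounds for Predictors and Routers

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing systems depend on predictors that judge whether a language model has answered correctly. Zhang and Hardt (2026) proved that such a predictor beats the model's self-confidence by at most the model's suboptimality plus the gain from the predictor's parameters. Their bound concerns the top answer and has no general converse. We strengthen it to a two-sided bound that covers any rule for selecting answers to grade, including sampling. First, we multiply their bound by the largest probability that grading distinguishes two answers. Second, we prove converses: a linear one, and a quadratic one suited to ordinary sampling. Both linear constants are optimal. In particular, predictability summed over all answers equals the attainable loss reduction up to a factor of two, for any number of answers. Third, we improve their square-root bound for cascades to a linear bound, on average over confidence thresholds. All results hold for predictors of limited size.

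## 1 Introduction

Learned predictors and verifiers estimate the probability that a model's answer is right (Cobbe et al., 2021; Kadavath et al., 2022). The model offers its own estimate for free, and a predictor's log-loss advantage over this *self-confidence* is called *excess predictability*. Zhang and Hardt (2026, Theorem 1) bound this advantage by the model's *suboptimality* plus the *capacity gain* from the predictor's parameters. They also show that suboptimality can change while the best advantage stays fixed. How closely, then, are the two quantities tied?

In this paper, we show that this depends on which answers are graded. Our starting point is that *predictions about different answers can be pooled into one model, and one model can be split into predictions about different answers*. We determine the exchange rate in both directions.

### 1.1 Our Contributions

**Suboptimality bounds excess predictability on both sides.** Let $\eta\le1$ be the largest probability that grading distinguishes two given answers. Let $\kappa$ be the smallest probability that it singles out a given answer. For the best predictor of the model's size, we prove (Theorem 1)

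$$
\boxed{\;\kappa\cdot\textit{suboptimality}\;\le\;\textit{excess predictability}\;\le\;\eta\cdot(\textit{suboptimality}+\textit{capacity gain})\;}
$$

The theorem also covers every other predictor size, and neither constant can be improved. The bound of Zhang and Hardt is the upper inequality for top-answer grading, where $\eta=1$. For a sampled answer, $\eta$ is at most twice the model's largest answer probability.

**Improvable models have predictable samples.** For ordinary sampling, $\kappa$ can be as small as the model's smallest probability. We prove a second converse that depends only on the logarithm of that probability (Theorem 2). It is quadratic in the attainable loss reduction and tight up to a constant.

**Error capture is at most linear in suboptimality.** Write $\Delta$ for suboptimality plus capacity gain. Zhang and Hardt bound the extra errors a router catches by a multiple of $\sqrt\Delta$ at each escalation rate. We bound their integral over confidence thresholds by $\Delta$, up to a small discretization cost (Theorem 3).

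**Main takeaway.** When every answer can be graded, beating self-confidence and improving the model are equivalent problems at essentially the same parameter budget.

## 2 Related Work

**Performance prediction.** The closest work is Zhang and Hardt (2026), from which we take the baseline, the parameter accounting, and the cascade setup. Our pooled model extends their recalibration. Gollakota et al. (2025) show that beating a model's estimate of its own loss is equivalent to finding a multicalibration violation.

**Calibration and loss minimization.** Błasiok et al. (2023) relate calibration error to the loss removable by post-processing. Błasiok et al. (2024) compose a network with an auditor and compare it with the best larger network. Nakkiran et al. (2025) characterize calibration on classes of answers by optimality under a matching family of exponential tilts. Our converses compare with *every* model within the budget, although the predictor is scored on a coarse outcome.

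**Data processing.** For unlimited predictors, our upper bound reduces to a known inequality: relative entropy contracts at least by Dobrushin's coefficient (Cohen et al., 1993; Polyanskiy and Wu, 2017). The factor two in Corollary 1 then also follows from a concavity result of Vontobel (2013). These inequalities compare a model with the true distribution, which need not fit any parameter budget. To respect the budget, we combine logarithmic pooling (Genest and Zidek, 1986) with the duality between entropy and Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009). Our converses use the importance-weighted exponential update from bandit learning (Auer et al., 2002).

**Scoring rules and routing.** Schervish (1989) represents proper losses as mixtures of threshold decisions, an idea we use in Section 4. Painsky and Wornell (2020) bound the divergences of other proper losses by relative entropy. Agarwal (2014) bounds ranking regret by surrogate regret, both relative to the Bayes predictor. Jitkrittum et al. (2023) study when confidence suffices for deferral, and Peale et al. (2026) obtain routing guarantees from higher-order calibration. We assume neither calibration nor closeness to the Bayes predictor.

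## 3 Suboptimal Performance Is Predictable

We give two explicit conversions between predictors and models and derive the two-sided bound from them. Appendix A contains all proofs.

### 3.1 Problem Definition

A query $X$ has an answer $Y$ in a set $\mathcal Y$ of size $K$. A *model* $f(y\mid x)$ has *answer loss* $L_Y(f)=\mathbb E[-\log f(Y\mid X)]$. We fix a model $f$ with finite loss, top answer $\hat f(x)$, and top probability $c(x)$. Answers of probability zero are almost surely wrong and can be deleted at each query, so we take $f>0$.

A *protocol* draws a partition $\Pi$ of $\mathcal Y$ and reports the cell $Z=\Pi(Y)$ containing the true answer. The law of $\Pi$ is a fixed function of $f(\cdot\mid X)$, and $\Pi$ is independent of $Y$ given $X$. For example, grading a set of answers gives each of them its own cell and puts the others in one cell. The partition may carry side information, such as the samples that produced it. Averages over $\Pi$ include this information.

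A *performance predictor* assigns positive probabilities $g(C\mid x,\Pi)$ to the cells $C$. Self-confidence assigns $f(C\mid x)=\sum_{y\in C}f(y\mid x)$. The *excess predictability* of $g$ is

$$
E(g)=\mathbb E\left[\log\frac{g(Z\mid X,\Pi)}{f(Z\mid X)}\right].
$$

When only $\hat f(x)$ is graded, this is the quantity studied by Zhang and Hardt.

We fix a *separation bound* $\eta\in(0,1]$ and an *isolation bound* $\kappa\ge0$ such that, for all $x$ and all $y\ne y'$,

$$
\Pr\big(\Pi(y)\ne\Pi(y')\mid x\big)\le\eta,
\qquad
\kappa_y(x):=\Pr\big(\{y\}\in\Pi\mid x\big)\ge\kappa .
$$

Grading separates two answers only if one of them is graded, which gives the following values.

| Answers graded | Separation at $x$ is at most | $\kappa_y(x)$ is at least |
|---|---|---|
| The top answer | $1$ | $0$, or $1$ if $K=2$ |
| One sample from $f$ | $2c(x)$ | $f(y\mid x)$ |
| $k$ independent samples from $f$ | $2k\,c(x)$ | $1-(1-f(y\mid x))^k$ |
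| One uniformly random answer | $2/K$ | $1/K$ |

### 3.2 Predictors and Models Improve Each Other

Given a predictor $g$, define its average gain at answer $y$ and the *pooled model* by

$$
s_g(x,y)=\mathbb E_{\Pi\mid x}\left[\log\frac{g(\Pi(y)\mid x,\Pi)}{f(\Pi(y)\mid x)}\right],
\qquad
h_g(y\mid x)\propto f(y\mid x)\,e^{s_g(x,y)/\eta}. \tag{1}
$$

For top-answer grading, $h_g$ is the recalibrated model of Zhang and Hardt. In general it takes a step $1/\eta$ times as long as the predictor's average correction. The next result shows that normalizing after this longer step costs nothing.

**Proposition 1 (Amplified transfer).** *Every predictor $g$ satisfies $\log(h_g/f)\ge s_g/\eta$ at every $(x,y)$. Consequently,*

$$
\boxed{\;L_Y(f)-L_Y(h_g)\ge E(g)/\eta\;}
$$

For the other direction, suppose all $\kappa_y(x)$ are positive. Given real scores $v(x,y)$, define the *split predictor*

$$
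g_v(C\mid x,\Pi)\propto
\begin{cases}
f(y\mid x)\,e^{v(x,y)/\kappa_y(x)} & C=\{y\},\\
f(C\mid x) & |C|\ge2 .
\end{cases} \tag{2}
$$

Answers that are rarely isolated receive larger corrections.

**Proposition 2 (Reverse transfer).** *Let $\kappa>0$, let $h>0$ be a model, and set $v=\kappa\log(h/f)$. Then*

$$
\boxed{\;E(g_v)\ge\kappa\,\big[L_Y(f)-L_Y(h)\big]\;}
$$

### 3.3 Suboptimality Bounds Predictability on Both Sides

We count parameters by the convention of Zhang and Hardt.

**Assumption 1 (Composition).** Models, predictors, and routers may be used as components of one another. Shared parameters count once. Fixed arithmetic and decision operations on their outputs, such as (1) and (2), add no parameters.

We treat $\eta$ and $\kappa$ as fixed constants. Charging for them would add one parameter to each conversion.

Let $L_Y^*(P)$ be the infimum of the answer loss over models with at most $P$ parameters. Suppose $f$ is such a model, with suboptimality $\delta_P(f)=L_Y(f)-L_Y^*(P)$. A model, predictor, or router has *budget $Q$* if it uses at most $Q$ parameters beyond those of $f$. Taking suprema over budget $Q$, define

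$$
E_Q(f)=\sup_g E(g),
\qquad
G_Q(f)=\sup_h\big[L_Y(f)-L_Y(h)\big].
$$

We call $G_Q(f)$ the *attainable loss reduction*. Every model with $Q$ parameters has budget $Q$, and every budget-$Q$ model has at most $P+Q$ parameters. Hence

$$
L_Y(f)-L_Y^*(Q)\;\le\;G_Q(f)\;\le\;\Delta_Q(f):=\delta_P(f)+L_Y^*(P)-L_Y^*(P+Q). \tag{3}
$$

In this notation, Zhang and Hardt prove $E_Q(f)\le\Delta_Q(f)$ for top-answer grading.

**Theorem 1 (Two-sided bound on excess predictability).** *Under Assumption 1, every protocol and every budget $Q$ satisfy*

$$
\boxed{\;\kappa\,G_Q(f)\;\le\;E_Q(f)\;\le\;\eta\,G_Q(f)\;}
$$

*In particular, $E_Q(f)\le\eta\,\Delta_Q(f)$ for every $Q$, and $E_Q(f)\ge\kappa\,\delta_P(f)$ for $Q\ge P$.*

Both constants are optimal for every protocol whose law does not depend on $f$ (Proposition 3, Appendix A.3).

As an example, suppose $f$ never gives an answer more than 5% probability. A verifier of its samples then yields a model improvement of at least ten times the verifier's advantage. Since Proposition 1 holds query by query, $\eta$ may also vary with the query: for one sample, every budget-$Q$ predictor satisfies $\mathbb E[s_g(X,Y)/\min\{1,2c(X)\}]\le G_Q(f)$.

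The two sides nearly meet when all answers are treated equally. Let a budget-$Q$ predictor give each answer $y$ a probability of being correct, with no requirement that these sum to one. Add up its $K$ binary log-loss gains over the baselines $f(y\mid x)$, and let $A_Q(f)$ be the supremum of the expected total.

**Corollary 1 (Total predictability measures the attainable loss reduction).** *Under Assumption 1,*

$$
G_Q(f)\le A_Q(f)\le2\,G_Q(f).
$$

*Both constants are optimal for every $K\ge3$.*

Recalibrating one answer at a time would give $K$ in place of $2$. The lower bound applies to small budgets too: an adapter that reduces answer loss by $\gamma$ supplies a predictor with the same added parameters and total advantage at least $\gamma$.

For ordinary sampling, one unlikely answer makes $\kappa$ tiny. A different choice of $v$ in (2) avoids this. Define

$$
V(x)=\sum_y\frac{f(y\mid x)}{\kappa_y(x)},
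\qquad
R(x)=1+\log\frac1{\min_y f(y\mid x)} .
$$

**Theorem 2 (Improvable models have predictable samples).** *Under Assumption 1, if $\mathbb E[V(X)R(X)^2]<\infty$, then*

$$
\boxed{\;E_{Q+1}(f)\ge\frac{G_Q(f)^2}{2\,\mathbb E[V(X)R(X)^2]}\;}
$$

*Grading one sample gives $V\le K$, and grading $k$ samples gives $V\le1+K/k$.*

For one sample and $K\ge3$, the bound is tight within a factor $2K/(K-2)$ (Proposition 3).

**Additional results.** For top-answer grading under log loss, the constant $1$ of Zhang and Hardt is already optimal. We extend that case in two other ways (Appendix A.4). First, the upper bound holds for other proper scores, with an extra factor $1/2$ for the Brier score (Proposition 4). Second, a converse holds for accuracy. If $c\ge1/2$ and some budget-$Q$ model is more accurate than $f$ by $\gamma>0$, then $E_{Q+1}(f)\ge\gamma^2/2$ (Proposition 5).

## 4 Suboptimality Bounds Cascading Linearly

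A router makes one decision for each escalation rate. We pool these decisions into a single predictor, so that all rates draw on the same attainable loss reduction. The proofs are in Appendix A.5.

### 4.1 Cascading Setup

Let $f$ be the weak model, graded on its top answer, with $c(X)<1$ almost surely. Write $\epsilon(x)=\Pr(Y\ne\hat f(x)\mid X=x)$ for its error probability and $a(x)=\log\frac{1-c(x)}{c(x)}$ for its predicted error logit.

At rate $\rho$, a router with score $r$ escalates the fraction $\rho$ of queries with the highest scores. Let $B_{r,\rho}\in\{0,1\}$ be its decision, and let $B_{f,\rho}$ be the decision of *confidence routing*, which uses the score $a$. Ties are broken by one independent uniform draw per query, shared across rates. Following Zhang and Hardt, we treat this draw as an input and charge one parameter for each stored rate.

The additional weak-model errors captured by the router are

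$$
W(\rho)=\mathbb E\big[(B_{r,\rho}-B_{f,\rho})\,\epsilon(X)\big].
$$

For a budget-$Q$ router, Zhang and Hardt (2026, Theorem 2) prove $W(\rho)\le\sqrt{\min\{\rho,1-\rho\}\,\Delta_{Q+2}(f)}$.

### 4.2 From One Escalation Rate to All Rates

Let $\rho(t)=\Pr(a(X)>t)$ be the escalation rate of confidence routing at threshold $t$.

**Theorem 3 (Linear bound on weak-error capture).** *Let $\omega:\mathbb R\to[0,1]$ be measurable with $T=\int\omega<\infty$. Under Assumption 1, every budget-$Q$ router and every integer $n\ge1$ satisfy*

$$
\boxed{\;\int\omega(t)\,W(\rho(t))\,dt\;\le\;\Delta_{Q+n+1}(f)+\frac{T^2}{32n^2}\;}
$$

*The coefficient of $\Delta_{Q+n+1}(f)$ cannot be reduced.*

The theorem makes no assumption on the distribution of confidence. Its price is $n-1$ more parameters than the earlier bound, together with the last term. For $T\le30$ and $n=10^4$, that term is below $3\cdot10^{-7}$.

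**Corollary 2 (Average over escalation rates).** *If in addition $a(X)$ has a density bounded by $M$, then*

$$
\int_0^1\max\{W(\rho),0\}\,d\rho\le M\,\Delta_{Q+n+1}(f)+\frac1{32Mn^2},
$$

*and the coefficient $M$ cannot be reduced.*

Integrating the earlier bound gives $(\sqrt2/3)\sqrt\Delta$. At $\Delta=0.01$ and $M=1/4$, that is 4.7 percentage points, whereas $M\Delta$ is 0.25 points.

The cascade's accuracy gain is $W(\rho)$ minus the additional strong-model errors on escalated queries. Corollary 2 therefore bounds the average accuracy gain whenever the latter term is nonnegative on average. Zhang and Hardt report this condition for 91 of their 118 model versions.

## 5 Conclusion

Excess predictability and attainable loss reduction can be converted into each other, at rates set by how often grading separates and isolates answers. The converse fails for top-answer grading because that protocol never isolates the other answers when $K\ge3$. Sampling restores it. Pooling across escalation rates likewise replaces a square-root routing bound by a linear one.

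**Limitations and further directions.** Our results count parameters and ignore computation. The pooled model evaluates the predictor on every possible partition, which takes $K$ calls for one sampled answer. The converses show that a good predictor exists, but not that training will find it. The cascade bound is an average over thresholds, and extending it to accuracy still requires a condition on the strong model. We report no experiments.

## Appendix A: Proofs and Additional Results

When the query is fixed, we drop it and write $f_y$ for $f(y\mid x)$. We write $f_\Pi$ for the induced distribution on cells.

Conditional independence of $\Pi$ and $Y$ gives $E(g)=\mathbb E[s_g(X,Y)]$. These expectations are defined in $[-\infty,\infty)$, because the log ratio is at most the integrable quantity $-\log f(Y\mid X)$.

### A.1 Proof of the Two-Sided Bound

The following lemma is a special case of Cohen et al. (1993, Theorem 4.1). We include a short proof.

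**Lemma 1 (Contraction).** *At a fixed query, positive distributions $h$ and $f$ satisfy $\mathbb E_\Pi\,\mathrm{KL}(h_\Pi\|f_\Pi)\le\eta\,\mathrm{KL}(h\|f)$.*

*Proof.* For $t\in[0,1]$, set $m=f+t(h-f)$ and $d_y=(h_y-f_y)/m_y$. The function $d$ has mean zero under $m$. Taylor's formula for $t\mapsto\mathrm{KL}(m\|f)$, and for its analogue on cells, gives

$$
\mathrm{KL}(h\|f)=\int_0^1(1-t)\operatorname{Var}_m(d)\,dt,
\qquad
\mathrm{KL}(h_\Pi\|f_\Pi)=\int_0^1(1-t)\operatorname{Var}_m(d^\Pi)\,dt .
$$

Here $d^\Pi$ replaces $d$ by its $m$-average on each cell $C$, which is $(h(C)-f(C))/m(C)$. By the law of total variance and $m(C)\le1$,

$$
\operatorname{Var}_m(d)-\operatorname{Var}_m(d^\Pi)
=\sum_{C\in\Pi}\sum_{\{y,y'\}\subseteq C}\frac{m_ym_{y'}}{m(C)}(d_y-d_{y'})^2
\ge\sum_{C\in\Pi}\sum_{\{y,y'\}\subseteq C}m_ym_{y'}(d_y-d_{y'})^2 .
$$

Each pair shares a cell with probability at least $1-\eta$, and the sum over all unordered pairs equals $\operatorname{Var}_m(d)$. Thus $\mathbb E_\Pi\operatorname{Var}_m(d^\Pi)\le\eta\operatorname{Var}_m(d)$. Integrating over $t$ proves the lemma. ∎

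*Proof of Proposition 1.* Fix a query and write $h=h_g$ and $s=s_g$. If $N$ is the normalizing constant in (1), then $\log(h_y/f_y)=s_y/\eta-\log N$. Averaging under $h$ gives

$$
\log N=\frac1\eta\sum_yh_ys_y-\mathrm{KL}(h\|f).
$$

By Gibbs' inequality on each partition and Lemma 1,

$$
\sum_yh_ys_y=\mathbb E_\Pi\sum_{C\in\Pi}h(C)\log\frac{g(C\mid\Pi)}{f(C)}
\le\mathbb E_\Pi\,\mathrm{KL}(h_\Pi\|f_\Pi)\le\eta\,\mathrm{KL}(h\|f).
$$

Hence $\log N\le0$, which is the pointwise claim. Taking expectations over $(X,Y)$ gives the loss inequality. ∎

*Proof of Proposition 2.* Fix a query. For any scores $v$, the normalizing constant in (2) is

$$
N_\Pi=1+\sum_{y':\{y'\}\in\Pi}f_{y'}\big(e^{v_{y'}/\kappa_{y'}}-1\big).
$$

Answer $y$ is isolated with probability $\kappa_y$, so $s_{g_v}(y)=v_y-\mathbb E_\Pi\log N_\Pi$. Since $\log N_\Pi\le N_\Pi-1$,

$$
s_{g_v}(y)\ge v_y-\sum_{y'}\kappa_{y'}f_{y'}\big(e^{v_{y'}/\kappa_{y'}}-1\big). \tag{4}
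$$

Now take $v=\kappa\log(h/f)$. Concavity gives $u^\alpha-1\le\alpha(u-1)$ for $u>0$ and $\alpha\in[0,1]$. Applying this with $u=h_{y'}/f_{y'}$ and $\alpha=\kappa/\kappa_{y'}$ bounds the sum in (4) by $\kappa\sum_{y'}(h_{y'}-f_{y'})=0$. Thus $s_{g_v}\ge\kappa\log(h/f)$, and taking expectations finishes the proof. ∎

*Proof of Theorem 1.* If $g$ has budget $Q$, so does $h_g$. Proposition 1 then gives $E(g)\le\eta\,G_Q(f)$.

If $\kappa=0$, self-confidence witnesses the lower bound. Suppose $\kappa>0$. The supremum defining $G_Q(f)$ may be restricted to positive models. Indeed, for a fixed constant $\alpha\in(0,1)$, the mixture $(1-\alpha)h+\alpha f$ is positive, has the budget of $h$, and has loss at most $L_Y(h)-\log(1-\alpha)$.

For each positive budget-$Q$ model $h$, the predictor in Proposition 2 has budget $Q$. Taking the supremum over $h$ gives $E_Q(f)\ge\kappa\,G_Q(f)$. The last two claims follow from (3), because $L_Y^*$ is non-increasing. ∎

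*Proof of Corollary 1.* Grade one uniformly random answer and show the predictor which one it is. Then $A_Q(f)=K\,E_Q(f)$. Apply Theorem 1 with $\kappa=1/K$ and $\eta=2/K$. For $K\ge3$, these are the exact isolation and separation probabilities, so Proposition 3(a) gives optimality. ∎

### A.2 Proof of the Converse for Sampling

*Proof of Theorem 2.* The claim is trivial if $G_Q(f)=0$. Otherwise, let $h$ be a positive budget-$Q$ model with $\gamma=L_Y(f)-L_Y(h)>0$.

*Step 1: truncate the log ratio.* Let $\psi(u)=u-1$ for $u\le1$ and $\psi(u)=\log u$ for $u\ge1$. Then $\log u\le\psi(u)\le u-1$. At a fixed query, the numbers $\psi_y=\psi(h_y/f_y)$ therefore satisfy

$$
-1\le\psi_y\le R-1,
\qquad
\psi_y\ge\log(h_y/f_y),
\qquad
\sum_yf_y\psi_y\le0 .
$$

*Step 2: use only downward corrections.* For $\lambda>0$, set $v_y=\lambda(\psi_y-R+1)\in[-\lambda R,0]$. We have $e^u-1\le u+u^2/2$ for $u\le0$, so (4) gives

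$$
s_{g_v}(y)\ge v_y-\sum_{y'}f_{y'}v_{y'}-\frac12\sum_{y'}\frac{f_{y'}v_{y'}^2}{\kappa_{y'}}
\ge\lambda\log\frac{h_y}{f_y}-\frac{\lambda^2}2VR^2 .
$$

*Step 3: choose the step size.* With $\Gamma=\mathbb E[VR^2]$, taking expectations gives $E(g_v)\ge\lambda\gamma-\lambda^2\Gamma/2$. At $\lambda=\gamma/\Gamma$, this equals $\gamma^2/(2\Gamma)$. Storing $\lambda$ adds one parameter. Taking the supremum over $h$ proves the bound.

For one sample, $\kappa_y\ge f_y$ gives $V\le K$. For $k$ samples, $(1-f_y)^k\le1/(1+kf_y)$ gives $f_y/\kappa_y\le f_y+1/k$, and hence $V\le1+K/k$. ∎

### A.3 The Constants Are Sharp

Consider tasks with a single query and true answer distribution $p$. Let every distribution on $\mathcal Y$ be available as a model with $K-1$ parameters, and take $P,Q\ge K-1$. The capacity gain is then zero. By Gibbs' inequality, the best predictor is $p_\Pi$, approached by positive predictors if necessary. Therefore

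$$
G_Q(f)=\Delta_Q(f)=\delta_P(f)=\mathrm{KL}(p\|f),
\qquad
E_Q(f)=\mathbb E_\Pi\,\mathrm{KL}(p_\Pi\|f_\Pi).
$$

**Proposition 3 (Sharpness).** *On these tasks, the following hold.*

*(a) For any fixed law of $\Pi$, the supremum of $E_Q/G_Q$ over $p\ne f$ is the largest separation probability. The infimum is the smallest isolation probability.*

*(b) For every $f$, some $p$ gives $E_Q/G_Q=1$ for top-answer grading and $E_Q/G_Q\ge c$ for one sample.*

*(c) For one sample and $K\ge3$, the ratio of the two sides in Theorem 2 can approach $2K/(K-2)$.*

*Proof.* (a) By Theorem 1, it suffices to approach both values.

For the supremum, fix $y\ne y'$. Let $p$ be the point mass at $y$, and let $f$ tend to the uniform distribution on $\{y,y'\}$. Then $G_Q\to\log2$ and

$$
E_Q=\mathbb E_\Pi[-\log f(\Pi(y))]\to\Pr\big(\Pi(y)\ne\Pi(y')\big)\log2 .
$$

For the infimum, fix $y$ and set $f_y=\alpha$ and $p_y=2\alpha$. Spread the remaining mass of each distribution uniformly, and let $\alpha\to0$. Write

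$$
\mathrm{KL}(p_\Pi\|f_\Pi)=\sum_{C\in\Pi}\left[p(C)\log\frac{p(C)}{f(C)}-p(C)+f(C)\right].
$$

The cell $\{y\}$ contributes $(2\log2-1)\alpha$. Every other cell has $f(C)$ bounded away from zero and $|p(C)-f(C)|\le\alpha$, so it contributes $O(\alpha^2)$. The same expansion applies to $\mathrm{KL}(p\|f)$. Hence $E_Q/G_Q\to\kappa_y$.

(b) Let $p$ be the point mass at $\hat f$, so that $G_Q=\log(1/c)$. The divergence on cells equals $\log(1/c)$ whenever $\hat f$ is graded, and is nonnegative otherwise. The two protocols grade $\hat f$ with probability $1$ and $c$.

(c) For small $\alpha,\zeta>0$, set $q=\alpha/(K-2)$ and

$$
f=(1-\alpha-\zeta,\;q,\dots,q,\;\zeta),
\qquad
p=(1-\alpha-\zeta,\;0,\dots,0,\;\alpha+\zeta).
$$

Here $V=K$. As $\zeta\to0$, we have $G_Q/R\to\alpha$ and $E_{Q+1}\to-\alpha\log(1-q)$. The ratio of the two sides tends to $-2K\log(1-q)/\alpha$, which tends to $2K/(K-2)$ as $\alpha\to0$. ∎

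### A.4 Other Scores and a Converse for the Top Answer

Let $\Lambda(t)=\log(1+e^t)$ and $\sigma=\Lambda'$, so that $0<\Lambda''\le1/4$. If failure has probability $z$, the log loss of the failure logit $t$ is $\Lambda(t)-zt$. Moving the logit from $a$ to $a+S$ therefore gains

$$
J(a,S,z)=zS-\Lambda(a+S)+\Lambda(a).
$$

**Lemma 2 (Pooling threshold decisions).** *Let $a\in\mathbb R$, and let $\nu$ be integrable with $0\le\nu(t)+\mathbf 1\{t<a\}\le1$ for all $t$. With $S=\int\nu$, every $z\in[0,1]$ satisfies*

$$
J(a,S,z)\ge\int\nu(t)\,\big(z-\sigma(t)\big)\,dt .
$$

*Proof.* Set $b=a+S$ and $d(t)=\nu(t)+\mathbf 1\{t<a\}-\mathbf 1\{t<b\}$. Then $\int d=0$. Moreover, $d\le0$ to the left of $b$ and $d\ge0$ to its right. Since $\sigma$ is increasing,

$$
0\le\int d(t)\big(\sigma(t)-\sigma(b)\big)\,dt=\int\nu(t)\sigma(t)\,dt-\Lambda(b)+\Lambda(a).
$$

Rearranging and adding $zS$ to both sides proves the lemma. ∎

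Suppose each partition has two cells, one marked as failure, and let $z\in\{0,1\}$ indicate failure. Consider a fixed proper loss $\ell$ with Schervish weight $w\ge0$, meaning that

$$
\ell(q,z)-\ell(q',z)=\int_q^{q'}(z-\tau)\,w(\tau)\,d\tau
\qquad\text{for }q,q'\in(0,1).
$$

**Proposition 4 (Other proper scores).** *Suppose $\tau(1-\tau)w(\tau)\le\beta$ on $(0,1)$, where $\beta>0$. Under Assumption 1, a budget-$Q$ predictor improves on the expected $\ell$-loss of self-confidence by at most $\beta\eta\,G_Q(f)$.*

Log loss has $\beta=1$. The Brier score $(q-z)^2$ has $w=2$ and $\beta=1/2$.

*Proof.* Let $a$ and $a'$ be the failure logits of self-confidence and of the predictor. Set $\omega(t)=\sigma'(t)w(\sigma(t))/\beta\in[0,1]$ and $\nu(t)=\omega(t)(\mathbf 1\{t<a'\}-\mathbf 1\{t<a\})$. Lemma 2 and the substitution $\tau=\sigma(t)$ give

$$
\beta\,J\Big(a,\int_a^{a'}\omega,\;z\Big)\ge\ell(\sigma(a),z)-\ell(\sigma(a'),z).
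$$

The logit $a+\int_a^{a'}\omega$ is a fixed function of $(a,a')$, so it defines a budget-$Q$ predictor. By Theorem 1, the left side has expectation at most $\beta\eta\,G_Q(f)$. ∎

**Proposition 5 (Suboptimal accuracy is predictable).** *Suppose the top answer of a budget-$Q$ model $h$ is more accurate than that of $f$ by $\gamma$. Under Assumption 1 and top-answer grading,*

$$
E_{Q+1}(f)\ge\tfrac12\Big(\gamma-\mathbb E\big[(1-2c(X))_+\big]\Big)_+^2 .
$$

*Proof.* Let $d=\mathbf 1\{\hat h\ne\hat f\}$, $z=\mathbf 1\{Y\ne\hat f\}$, and $\xi=\mathbb E[d(z-1+c)]$. When the two answers differ, $h$ can be right only if $f$ is wrong. Therefore

$$
\gamma\le\mathbb E[d(2z-1)]\le2\xi+\mathbb E[(1-2c)_+].
$$

If $\xi\le0$, the claim is trivial. Otherwise, shift the error logit by $4\xi d$, as in Zhang and Hardt (2026, Lemma 1). This adds one parameter to $h$. Since $\Lambda''\le1/4$, the expected gain is at least $4\xi^2-(4\xi)^2/8=2\xi^2$, which proves the claim. ∎

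### A.5 Proofs for Section 4

*Proof of Theorem 3.* We may assume $T>0$. For each $t$, confidence routing at rate $\rho(t)$ agrees almost surely with $\mathbf 1\{t<a\}$. Define

$$
U(t)=B_{r,\rho(t)}-\mathbf 1\{t<a\},
\qquad
S=\int\omega(t)U(t)\,dt .
$$

Then $\mathbb E[U(t)]=0$, $\mathbb E[U(t)\epsilon]=W(\rho(t))$, and $|S|\le T$.

*Step 1: pool all thresholds.* The function $\nu=\omega U$ meets the condition of Lemma 2, because

$$
\nu(t)+\mathbf 1\{t<a\}=\omega(t)B_{r,\rho(t)}+(1-\omega(t))\mathbf 1\{t<a\}\in[0,1].
$$

Applying the lemma at each query and using Fubini's theorem gives

$$
\mathbb E[J(a,S,\epsilon)]\ge\int\omega(t)\,\mathbb E\big[U(t)(\epsilon-\sigma(t))\big]\,dt=\int\omega(t)W(\rho(t))\,dt. \tag{5}
$$

*Step 2: keep only $n$ thresholds.* Let $F(t)=\int_{-\infty}^t\omega$, and draw $\theta$ uniformly from $(0,1)$. For $j=1,\dots,n$, let $t_j$ be the smallest solution of $F(t_j)=(j-\theta)T/n$. Set

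$$
S_\theta=\frac Tn\sum_{j=1}^nU(t_j).
$$

Fix a query and its tie-breaking draw. Both indicators in $U(t)$ are non-increasing in $t$, so $U$ is plus or minus the indicator of an interval. The map $nF/T$ sends this interval to a subinterval of $[0,n]$ of length $L=n|S|/T$.

For almost every $\theta$, the number of $t_j$ in the first interval equals the number of points $j-\theta$ in the second. That number has mean $L$ and lies in $\{\lfloor L\rfloor,\lfloor L\rfloor+1\}$, so its variance is at most $1/4$. Hence $\mathbb E_\theta S_\theta=S$ and $\operatorname{Var}_\theta(S_\theta)\le T^2/(4n^2)$. Since $\Lambda''\le1/4$, Taylor's theorem gives

$$
\mathbb E_\theta\,J(a,S_\theta,\epsilon)\ge J(a,S,\epsilon)-\frac{T^2}{32n^2}. \tag{6}
$$

*Step 3: count parameters.* For fixed $\theta$, the predictor with error logit $a+S_\theta$ uses the router, the $n$ rates $\rho(t_j)$, and the number $T/n$. It has budget $Q+n+1$. By Theorem 1, its excess predictability $\mathbb E[J(a,S_\theta,\epsilon)]$ is at most $\Delta_{Q+n+1}(f)$. Averaging over $\theta$ and applying (5) and (6) proves the bound.

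*Step 4: attain the leading term.* Let $X$ be uniform on $I=[-T-1,-1]$, let $\mathcal Y=\{0,1\}$, and set $f(1\mid x)=\sigma(x)$. Then $\hat f=0$ and $a(x)=x$. Divide $I$ into $N$ equal intervals, and let $r$ reflect each about its midpoint. Choose the task so that $\Pr(Y=1\mid X=x)=\sigma(r(x))$.

If $r$ has budget $Q$, so does the Bayes model. Because $r(X)$ and $X$ have the same law, every $Q'\ge Q$ satisfies

$$
\Delta_{Q'}(f)=\mathbb E[J(X,r(X)-X,\epsilon)]=\mathbb E[\epsilon\,(r(X)-X)]=\int_IW(\rho(t))\,dt .
$$

The last equality uses $B_{r,\rho(t)}=\mathbf 1\{t<r(X)\}$. The common value is positive, and it tends to zero as $N\to\infty$. Taking $\omega=\mathbf 1_I$ and $n\to\infty$ shows that the coefficient $1$ is necessary, even for arbitrarily small $\Delta$. ∎

*Proof of Corollary 2.* Let $\varphi\le M$ be the density of $a(X)$. Apply Theorem 3 with $\omega(t)=\varphi(t)\mathbf 1\{W(\rho(t))>0\}/M$, for which $T\le1/M$. Since $\rho(a(X))$ is uniform on $[0,1]$,

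$$
M\int\omega(t)W(\rho(t))\,dt=\int_0^1\max\{W(\rho),0\}\,d\rho .
$$

This proves the bound. The example in Step 4 has $M=1/T$ and $\int_0^1W(\rho)\,d\rho=M\Delta_{Q'}(f)$, so the coefficient $M$ is necessary. ∎
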